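\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\len}{\operatorname{len}}

\title{The price of selection in inference for network structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Confidence intervals for the density of connections between two groups can be made valid for every way of selecting the groups. In a network with $N$ agents, existing constructions pay for this with a critical value of order $\sqrt N$. We determine when that price is necessary. We construct intervals that cover all pairs of groups simultaneously, in finite samples and for arbitrary link probabilities, and that shorten when group membership can be predicted out of sample. In a stochastic blockmodel with Chernoff--Hellinger divergence $I$, their critical value at the communities is of order $1+\sqrt N e^{-I}$. It converges to the conventional fixed-group value when $\sqrt N e^{-I}\to0$. We prove a matching lower bound, which in bipartite networks applies even to intervals designed for a single selection rule. Universal validity is therefore asymptotically free above half the exact recovery threshold and polynomially expensive below it. For hubs selected by degree in a network of density $\rho$, the optimal critical value is of order $\rho^{-1/2}$.
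\end{abstract}

\section{Introduction}

Claims about homophily, cores and market segments are claims about the density of connections between groups of agents. Those groups are often found by looking at the network. \citet{AAM}, henceforth AAM, show that this can invalidate conventional confidence intervals. They argue that selection in applied work is too informal to model, and so construct intervals that cover all large pairs of groups at once.

This protection is expensive. Consider an undirected network of $10{,}000$ agents divided into two communities. Had the communities been named in advance, a critical value of $2.39$ would give joint $95\%$ coverage of the three densities. The first interval of AAM uses $167$. They prove that their rates cannot be improved, but their lower bounds concern a common critical value or the longest interval in the collection. A researcher reports the intervals for a few particular groups. Must those intervals be long even when the groups reflect real structure?

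We show that they need not be. One collection of intervals can be valid for every model and every selection rule and still have, asymptotically, the conventional length at real communities. We also find how strong the communities must be. Take two communities of equal expected size, with link probabilities $a\ln N/N$ within and $b\ln N/N$ between. The best possible critical value at the communities is of order
\begin{equation}\label{eq:intro}
\max\Big\{1,\ N^{\frac12\left(1-(\sqrt a-\sqrt b)^2\right)}\Big\},
\end{equation}
and ours converges to $2.39$ when $(\sqrt a-\sqrt b)^2>1$. The threshold for recovering the communities exactly is $(\sqrt a-\sqrt b)^2=2$ \citep{ABH,MNS}. Between the two thresholds, every algorithm misclassifies polynomially many agents, yet protection against arbitrary selection is asymptotically free.

\subsection{Organization of our paper}

Section~\ref{sec:model} describes the model and Section~\ref{sec:psi} the coverage requirements. Section~\ref{sec:main} contains the main results. Proposition~\ref{p:valid} establishes finite-sample coverage. Proposition~\ref{p:width} bounds the length of each interval by an out-of-sample prediction loss, and Proposition~\ref{p:sbm} evaluates the bound in blockmodels. Proposition~\ref{p:general} shows that unpredictable groups must receive long intervals. Proposition~\ref{p:lower} gives the matching lower bounds for blockmodels. Section~\ref{sec:ill} treats two illustrations and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

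\subsection{Related work}

Simultaneous coverage as a route to post-selection validity is due to \citet{Berk}. For network densities, simultaneous confidence sets are given by \citet{ACW} and AAM. In the blockmodels we study, both correspond to a critical value of order $\sqrt N$, however strong the communities are. \citet{AWK} obtain short intervals by requiring the researcher to select groups on a randomized copy of the network. For binary networks they cover a surrogate for the selected density. \citet{ZF} shorten simultaneous intervals by correcting only over the plausible outputs of a specified rule. We allow arbitrary selection on the full network and cover the density itself.

When a latent group model is assumed to be correct, estimated memberships can be as good as known ones. See \citet{BCCZ} for blockmodels and \citet{DO} for rates in panels with some misclassification. Our coverage guarantee assumes no such model. We use blockmodels only to evaluate length.

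We borrow several ideas. The closest precedent for our construction is the generalization bound of \citet{MGG}. They compare a hypothesis, on each half of a sample, with a predictor and a prior fitted to the other half. With two folds, our correction is a version of theirs. The optimal rate requires a growing number of folds in our construction, and we add a pilot sample so that these folds do not inflate the leading constant. Random folds of dyads are used by \citet{LLZ}. Our classifier follows the leave-one-out design of \citet{GMZZ}, and its error rate is the one familiar from \citet{AS}, \citet{ZZ} and \citet{ZL}. Two of our lower bounds treat part of the noise as if it were systematic, a device used for binary regression by \citet{Barber}. One of them combines this with a score identity of the kind used in fingerprinting arguments \citep{DSSUV}. To our knowledge, the rate $1+\sqrt Ne^{-I}$, its lower bounds and the attainability of the fixed-group constant are new.

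\subsection{Motivating examples}

\paragraph{Social network.} A researcher measures homophily by comparing densities within and between communities. The communities may come from a clustering algorithm, a drawing, or a search over attributes. If they are real, few agents lie near the boundary between them.

\paragraph{Trade network.} A researcher calls a supplier a hub if its degree is high. Suppliers differ along a continuum, so many lie near any cutoff. We will see that this makes selection more costly than in the first example.

\section{Model and inference problem}\label{sec:model}

\subsection{Model}

There are two sets of agents, $[N_1]$ and $[N_2]$, and we write $N=\max(N_1,N_2)$. For a bipartite or directed network, the set of dyads $\mathcal D$ is a subset of $[N_1]\times[N_2]$. For an undirected network the two sets coincide and $\mathcal D$ consists of the unordered pairs of distinct agents.

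\begin{assumption}\label{a:model}
Conditional on a sigma-field $\mathcal H$, the connections $\{Y_e\}_{e\in\mathcal D}$ are independent and take values in $[0,1]$.
\end{assumption}

Up to an affine change of units, this is Assumption 1 of AAM. Let $\mu_e=\E[Y_e\mid\mathcal H]$ and $\epsilon_e=Y_e-\mu_e$. A \emph{Bernoulli model} has binary connections and an arbitrary $\mu\in[0,1]^{\mathcal D}$. For $D\subseteq\mathcal D$, we write $Y(D)$, $\mu(D)$ and $\epsilon(D)$ for sums over $D$.

\subsection{Inference problem}

For a pair of groups $g=(g_1,g_2)$ with $g_t\subseteq[N_t]$, let $R(g)$ be the set of dyads joining a member of $g_1$ to a member of $g_2$. The density and its estimate are
\[
\theta(g)=\mu(R(g))/|R(g)|,\qquad \hat\theta(g)=Y(R(g))/|R(g)|.
\]
Let $\mathcal G$ contain all pairs with $R(g)\neq\emptyset$. We place no other restriction on group sizes. The goal is to cover $\theta(G)$ for a pair $G\in\mathcal G$ that may depend on $Y$ in any way.

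\section{Post-selection inference}\label{sec:psi}

Intervals may depend on $Y$ and on an independent randomization $U$. A collection of intervals is \emph{simultaneously valid} over a class of models if, in every model of the class,
\begin{equation}\label{eq:simul}
\Prob\big(\theta(g)\in CI(g)\text{ for all }g\in\mathcal G\big)\ge1-\alpha .
\end{equation}
Such a collection covers $\theta(G)$ for every selection rule.

We also consider a weaker requirement. A \emph{tailored procedure} uses $(Y,U)$ to select some pairs and reports intervals only for those. It is valid if the intervals jointly cover the selected densities with probability at least $1-\alpha$ in every Bernoulli model. It may use sample splitting, randomization, or conditioning on the selection event.

We measure length pair by pair. Let $V(g)=\operatorname{Var}(Y(R(g))\mid\mathcal H)$ and define
\[
\len(g)=|R(g)|\cdot|CI(g)|,\qquad \kappa(g)=\frac{\len(g)}{2\sqrt{V(g)}} .
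\]
We call $\kappa(g)$ the \emph{critical value at $g$}. It is the half-length in fixed-group standard errors. The conventional critical value for $M$ prespecified disjoint sets of dyads is the solution $z_M(\alpha)$ of $(2\Phi(z)-1)^M=1-\alpha$.

\section{Main results}\label{sec:main}

\subsection{Confidence interval}

\subsubsection{Classifier}

The construction takes as input a \emph{classifier} with $K\ge2$ classes. This is any prespecified map that sees the connections on a subset of the dyads and returns a probability vector $(p_{i1},\dots,p_{iK})$ for each agent on each side. For undirected networks there is one vector per agent. The classifier need not be related to the researcher's selection rule.

Assign each agent to its most probable class. Each $m=(a,b)\in[K]^2$ then defines a pair of groups, whose set of dyads we call the \emph{cell} $A_m$. The cells partition $\mathcal D$ into $M$ possibly empty sets, where $M=K^2$, or $M=K(K+1)/2$ for undirected networks. The \emph{log loss} of $g$ relative to $m=(a,b)$ is
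\[
\Lambda_m(g)=-\sum_{i\in g_1}\ln p_{ia}-\sum_{i\notin g_1}\ln(1-p_{ia})-\sum_{j\in g_2}\ln p_{jb}-\sum_{j\notin g_2}\ln(1-p_{jb}).
\]
By construction, $\sum_g e^{-\Lambda_m(g)}\le1$.

\subsubsection{Pilot sample and folds}

Choose $\tau\in[0,1)$, $\beta\in(0,\alpha)$ and an integer $\bar L\ge2$. Give the dyads independent uniform marks $U_e\in(0,1]$. The \emph{pilot sample} is $\mathcal P=\{e:U_e\le\tau\}$. Run the classifier on $\mathcal P$ to obtain cells $A_m^0$, and set
\[
Q_m=A^0_m\setminus\mathcal P,\qquad \hat V_m=Y(Q_m)\big(1-Y(Q_m)/|Q_m|\big),
\]
with $\hat V_m=0$ if $Q_m$ is empty.

For each $L\in\{2,\dots,\bar L\}$, cut $(0,1]$ at $\tau$ and at the multiples of $1/L$. The marks then partition $\mathcal D$ into a collection $\mathcal E_L$ of at most $L+1$ \emph{folds}. Each fold lies inside or outside $\mathcal P$. For each fold $E$, run the classifier on $\mathcal D\setminus E$ to obtain cells $A^E_m$ and log losses $\Lambda^E_m$.

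\subsubsection{The interval}

Let $z=z_M(\alpha-\beta)$, $\lambda=\ln(24K^4\bar L^2/\beta)$ and $\Gamma(D,x)=\sqrt{2xY(D)}+3x$, with $\Gamma(D,\infty)=\infty$. Writing $\triangle$ for symmetric difference, define
\begin{multline}\label{eq:W}
W_{m,L}(g)=z\sqrt{\hat V_m}+z^2+\frac{4M}{\beta}+\sum_{E\in\mathcal E_L}\min_{m'}\Big\{\Gamma\big(E\cap(Q_m\triangle A^E_{m'}),\lambda\big)\\
+\Gamma\big(E\cap(A^E_{m'}\triangle R(g)),\ \lambda+\Lambda^E_{m'}(g)\big)\Big\}.
\end{multline}
The first three terms form a fixed-group margin for $Q_m$. The sum pays, fold by fold, for moving from $Q_m$ to an out-of-fold cell and from that cell to $g$. Let $W_0(g)=\Gamma(R(g),\lambda+(N_1+N_2)\ln2)$. Our interval is
\begin{equation}\label{eq:CI}
CI_*(g)=\hat\theta(g)\pm\frac{W(g)}{|R(g)|},\qquad W(g)=\min\Big\{W_0(g),\ \min_{m,L}W_{m,L}(g)\Big\}.
\end{equation}
It takes at most $\bar L^2$ runs of the classifier, and the same runs serve every $g$. The \emph{default tuning} is $\tau=(\ln N)^{-2/3}$, $\beta=\alpha/\ln N$ and $\bar L=\lceil\ln N\rceil$.

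\begin{remark}
A best case shows the magnitudes involved. Take an undirected network with $K=\bar L=2$, $\tau=0$, $\alpha=0.05$ and $\beta=0.025$. Let the classifier put all agents in one class when it sees no data, so that some $Q_m$ is empty. If both half-sample runs reproduce $g$ with zero log loss, then $W(g)\le6.7\sqrt{Y(R(g))}+620$ for every $N$. For a cell with $10^5$ links this is less than $9\sqrt{Y(R(g))}$. The corresponding multiplier for the first interval of AAM is $167$ at $N=10^4$.
\end{remark}

\subsection{Assumptions}

Coverage needs only Assumption~\ref{a:model}. The next assumption describes the blockmodels in which we evaluate length.

\begin{assumption}\label{a:sbm}
$N_1=N_2=N$ and all dyads are eligible. The network is either undirected with types $u_i=v_i$, or bipartite with row types $u_i$ and column types $v_j$. Agents draw their types independently from a distribution $\pi$ on $[K]$. Given the types, the $Y_{ij}$ are independent Bernoulli$(B_{u_iv_j})$, where
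\[
B_{ab}=\rho(1+\gamma H_{ab}).
\]
The number $K\ge2$, the positive vector $\pi$, the symmetric matrix $H\in[0,1]^{K\times K}$ and a constant $\bar\gamma$ are fixed. The rows of $H$ are distinct. The parameters $\rho$ and $\gamma$ may vary with $N$, subject to $0<\gamma\le\bar\gamma$, $\rho(1+\gamma)\le1/2$ and $s:=N\rho\gamma^2\ge1$.
\end{assumption}

The assumption allows every degree scale $d:=N\rho$ from bounded to linear, and it does not require assortativity. Let $h_t(x,y)=1-x^{1-t}y^t-(1-x)^{1-t}(1-y)^t$ and
\[
I_{ab}=\max_{t\in[0,1]}N\sum_{a'}\pi_{a'}h_t(B_{aa'},B_{ba'}),\qquad I=\min_{a\ne b}I_{ab}.
\]
This is the Bernoulli form of the Chernoff--Hellinger divergence. For logarithmic degrees, the exact recovery threshold is $I\sim\ln N$ \citep{AS}.

\subsection{Results}

\subsubsection{Simultaneous inference results}

\begin{proposition}\label{p:valid}
Under Assumption~\ref{a:model}, $CI_*$ satisfies \eqref{eq:simul} for every $N_1$ and $N_2$, every classifier and every choice of tuning parameters.
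\end{proposition}

The next result bounds length without any model of community structure. The \emph{distance} between two pairs is $|g_1\triangle g_1'|+|g_2\triangle g_2'|$. Let $k_m(g)$ be the distance from $g$ to the pair defining $A^0_m$. Let $\bar\Lambda_L(g)$ be the average of $\min_{m'}\Lambda^E_{m'}(g)$ over $E\in\mathcal E_L$.

\begin{proposition}\label{p:width}
Suppose Assumption~\ref{a:model} holds, $N_1=N_2=N$, and $\mu_e\le\bar d/N$ for all $e$, where $\bar d\ge1$. Let $\bar L\le\lceil\ln N\rceil$ and $\alpha/\ln N\le\beta\le\alpha/2$. There is a constant $C=C(K,\alpha)$ such that, with probability approaching one, for all $g$, $m$ and $L$,
\begin{equation}\label{eq:width}
W(g)\le z\sqrt{\hat V_m}+C\sqrt{\lambda N\bar d}\Big(\tau\sqrt L+\frac1{\sqrt L}+\sqrt{\frac{Lk_m(g)}N}\Big)+C\big(\sqrt{\bar dL}+L\big)\big(\ln N+\bar\Lambda_L(g)\big).
\end{equation}
\end{proposition}

When $V(g)\asymp N\bar d$, the critical value is thus at most $1+\bar\Lambda_L(g)/\sqrt N$ up to logarithmic factors. A classifier can be wrong about nearly $\sqrt N$ agents before its errors matter. In blockmodels the logarithmic factors disappear.

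Call $g$ a \emph{true pair} if each of its groups consists of all agents of one type. Let $k(g)$ be the distance from $g$ to the nearest true pair.

\begin{proposition}\label{p:sbm}
There is a polynomial-time classifier, depending only on $K$, with the following property. Under Assumption~\ref{a:sbm} and the default tuning, the critical values of $CI_*$ satisfy
\[
\kappa(g)\le z_M(\alpha)+o_p(1)+O_p\big(\sqrt Ne^{-I}\big)+C\,\frac{k(g)(\ln N)^{3/2}}{\sqrt N}
\]
for a constant $C$, uniformly over all $g$ with $k(g)\le N/\ln N$.
\end{proposition}

\begin{corollary}
In Proposition~\ref{p:sbm}, suppose $\sqrt Ne^{-I}\to0$. Then $\kappa(G)\le z_M(\alpha)+o_p(1)$ for every selection rule with $k(G)=o_p(\sqrt N/(\ln N)^{3/2})$. Moreover, the probability in \eqref{eq:simul} converges to exactly $1-\alpha$.
\end{corollary}

The last claim holds because the standardized errors of the $M$ true cells are independent and asymptotically normal given the types. Their intervals alone use up the error probability $\alpha$. The exponentially many other pairs are covered at no asymptotic cost.

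\subsubsection{Optimality results}

Our first lower bound is a general counterpart to Proposition~\ref{p:width}.

\begin{proposition}\label{p:general}
Consider a bipartite or directed Bernoulli model with a possibly random $\mu\le1/2$. Let $G\in\mathcal G$ have any joint distribution with $(\mu,Y,U)$, and put
\[
q_i=\Prob\big(i\in G_1\mid Y,U,G_2,G_1\cap[i-1]\big).
\]
If $CI$ satisfies \eqref{eq:simul} in every Bernoulli model, then for every $\varepsilon>0$, with probability at least $1-2\alpha-\varepsilon$,
\[
\len(G)\ge\frac1{\sqrt8}\sum_{i\in[N_1]}\min(q_i,1-q_i)\sqrt{Y\big(R(\{i\},G_2)\big)}-\sqrt{\E Y(\mathcal D)/\varepsilon}.
\]
\end{proposition}

The lower bound of AAM is, in essence, a sum of square roots of degrees. Here each agent's term is weighted by the probability that its membership is predicted wrongly. The bound applies at the groups of interest, and it does not assume that the interval contains $\hat\theta$.

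For blockmodels we obtain the exact order. Fix types $a\ne b$ with $I_{ab}=I$, and for $S\subseteq[N]$ let
\[
\chi(S)=\frac1N\sum_{i\in S}\Big(\frac{\one\{u_i=b\}}{\pi_b}-\frac{\one\{u_i=a\}}{\pi_a}\Big).
\]
A selected partition of the rows is \emph{informative} if there is a constant $\chi_0>0$ such that, with probability approaching one, one of its groups has $|\chi(S)|\ge\chi_0$. In words, it separates these two types better than chance. Any partition that misclassifies $o_p(N)$ agents is informative.

\begin{proposition}\label{p:lower}
Suppose Assumption~\ref{a:sbm} holds. In each case below, for every $\varepsilon>0$ there is a $c>0$ such that
\[
\liminf_{N\to\infty}\Prob\Big(\max_g\kappa(g)\ge c\big(1+\sqrt Ne^{-I}\big)\Big)\ge1-2\alpha-\varepsilon .
\]
\begin{itemize}
\item[(i)] The intervals satisfy \eqref{eq:simul} over the blockmodels with the given $H$ and $\gamma$, any $\rho$, and any fixed types. The maximum is over the true pairs.
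\item[(ii)] The network is bipartite. A valid tailored procedure partitions each side into $K$ nonempty groups and reports intervals for the $K^2$ densities. Its row partition is informative. The maximum is over the selected pairs.
\end{itemize}
\end{proposition}

Part (i) shows that assuming the blockmodel does not improve on Proposition~\ref{p:sbm}. Part (ii) shows that giving up universality does not improve on it either. The proof of (ii) writes the distribution of the network as a mixture of Bernoulli models in two ways. The two representations assign different densities to every informative group, and a valid interval must cover both.

\begin{remark}
The rate in (ii) is attained by a rule that uses only the data. A posterior draw of the types has the same joint distribution with $Y$ as the true types. Proposition~\ref{p:sbm} therefore applies to its groups with $k(g)=0$. When $s\to\infty$, both the draw and the true types are within $o_p(N)$ of the labels of Lemma~\ref{l:class}, up to relabeling, so the draw is informative.
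\end{remark}

\section{Illustrations}\label{sec:ill}

\subsection{Social network}

Let $K=2$ and $\pi=(1/2,1/2)$, with link probabilities $a\ln N/N$ within types and $b\ln N/N$ between them, for constants $a>b>0$. Then $I=\frac12(\sqrt a-\sqrt b)^2\ln N+o(1)$. Propositions~\ref{p:sbm} and~\ref{p:lower}(i) give the optimal order \eqref{eq:intro}. When $(\sqrt a-\sqrt b)^2>1$, Lemma~\ref{l:class} shows that our classifier, run on the full network, misclassifies $O_p(N^{1/2-\delta})$ agents for some $\delta>0$. The communities it reports then receive intervals of asymptotically conventional length.

\subsection{Trade network}

Consider an $N\times N$ bipartite Bernoulli model with $\mu_{ij}=\rho(1+u_i)r_j$. The supplier effects $u_i$ are independent and uniform on $[0,1]$, and the market effects $r_j\in[1/2,1]$ are fixed. Suppose $\rho\to0$ and $d=N\rho\to\infty$. Let $S_{\rm hub}$ contain the suppliers whose degree is above average.

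\begin{proposition}\label{p:hub}
(i) With $\tau=0$, $\beta=\alpha/2$, $\bar L=2$ and a classifier based on degrees, $CI_*$ has $\kappa(S_{\rm hub},[N])=O_p(\rho^{-1/2})$.

(ii) Suppose a valid tailored procedure selects a pair $(S,[N])$, and that for some constant $\chi_0>0$ we have $|N^{-1}\sum_{i\in S}(2u_i-1)|\ge\chi_0$ with probability approaching one. Then, for some $c>0$, $\kappa(S,[N])\ge c\rho^{-1/2}$ with probability at least $1-2\alpha-o(1)$. The group $S_{\rm hub}$ satisfies this condition.
\end{proposition}

For hubs, our interval is shorter than those of AAM by a factor of order $\sqrt d$, and no valid procedure can do better. In contrast to the first example, selection is never free in a sparse network.

\section{Conclusion}\label{sec:conc}

Universal post-selection validity need not make every interval long. The critical value required at communities is of order $1+\sqrt Ne^{-I}$, and at hubs it is of order $\rho^{-1/2}$. One construction attains both while remaining valid in every model with independent dyads.

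The results have limits. We have not optimized the finite-sample constants, and our bound approaches $z_M(\alpha)$ only at a logarithmic rate. The general bounds in Propositions~\ref{p:width} and~\ref{p:general} need not match outside the two families of models studied here. Finally, the lower bounds for tailored procedures concern bipartite networks and use validity in all Bernoulli models. We do not know whether they extend to undirected networks.

\begin{thebibliography}{99}\small
\bibitem[Abbe et~al.(2016)]{ABH} Abbe, E., A. Bandeira and G. Hall (2016). Exact recovery in the stochastic block model. \emph{IEEE Transactions on Information Theory} 62.
\bibitem[Abbe and Sandon(2015)]{AS} Abbe, E. and C. Sandon (2015). Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. \emph{FOCS}.
\bibitem[Airoldi et~al.(2011)]{ACW} Airoldi, E., D. Choi and P. Wolfe (2011). Confidence sets for network structure. arXiv:1105.6245.
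\bibitem[Ancell et~al.(2025)]{AWK} Ancell, E., D. Witten and D. Kessler (2025). Post-selection inference with a single realization of a network. arXiv:2508.11843.
\bibitem[Auerbach et~al.(2026)]{AAM} Auerbach, E., J. Auerbach and S. McKenzie (2026). Post-selection inference for network structure. arXiv:2607.00312.
\bibitem[Barber(2020)]{Barber} Barber, R. F. (2020). Is distribution-free inference possible for binary regression? \emph{Electronic Journal of Statistics} 14.
\bibitem[Berk et~al.(2013)]{Berk} Berk, R., L. Brown, A. Buja, K. Zhang and L. Zhao (2013). Valid post-selection inference. \emph{Annals of Statistics} 41.
\bibitem[Bickel et~al.(2013)]{BCCZ} Bickel, P., D. Choi, X. Chang and H. Zhang (2013). Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. \emph{Annals of Statistics} 41.
\bibitem[Boucheron et~al.(2013)]{BLM} Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
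\bibitem[Dwork et~al.(2015)]{DSSUV} Dwork, C., A. Smith, T. Steinke, J. Ullman and S. Vadhan (2015). Robust traceability from trace amounts. \emph{FOCS}.
\bibitem[Dzemski and Okui(2021)]{DO} Dzemski, A. and R. Okui (2021). Convergence rate of estimators of clustered panel models with misclassification. \emph{Economics Letters} 203.
\bibitem[Gao et~al.(2017)]{GMZZ} Gao, C., Z. Ma, A. Zhang and H. Zhou (2017). Achieving optimal misclassification proportion in stochastic block models. \emph{Journal of Machine Learning Research} 18.
\bibitem[Goldstein(2010)]{Goldstein} Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. \emph{Annals of Probability} 38.
\bibitem[Kanungo et~al.(2004)]{Kanungo} Kanungo, T., D. Mount, N. Netanyahu, C. Piatko, R. Silverman and A. Wu (2004). A local search approximation algorithm for $k$-means clustering. \emph{Computational Geometry} 28.
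\bibitem[Le et~al.(2017)]{LLV} Le, C., E. Levina and R. Vershynin (2017). Concentration and regularization of random graphs. \emph{Random Structures and Algorithms} 51.
\bibitem[Lei and Rinaldo(2015)]{LR} Lei, J. and A. Rinaldo (2015). Consistency of spectral clustering in stochastic block models. \emph{Annals of Statistics} 43.
\bibitem[Li et~al.(2020)]{LLZ} Li, T., E. Levina and J. Zhu (2020). Network cross-validation by edge sampling. \emph{Biometrika} 107.
\bibitem[Mhammedi et~al.(2019)]{MGG} Mhammedi, Z., P. Gr\"unwald and B. Guedj (2019). PAC-Bayes un-expected Bernstein inequality. \emph{NeurIPS}. arXiv:1905.13367.
\bibitem[Mossel et~al.(2016)]{MNS} Mossel, E., J. Neeman and A. Sly (2016). Consistency thresholds for the planted bisection model. \emph{Electronic Journal of Probability} 21.
\bibitem[Szarek(1976)]{Szarek} Szarek, S. (1976). On the best constants in the Khinchin inequality. \emph{Studia Mathematica} 58.
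\bibitem[Zhang and Zhou(2016)]{ZZ} Zhang, A. and H. Zhou (2016). Minimax rates of community detection in stochastic block models. \emph{Annals of Statistics} 44.
\bibitem[Zhou and Li(2020)]{ZL} Zhou, Z. and P. Li (2020). Rate optimal Chernoff bound and application to community detection in the stochastic block models. \emph{Electronic Journal of Statistics} 14.
\bibitem[Zrnic and Fithian(2024)]{ZF} Zrnic, T. and W. Fithian (2024). Locally simultaneous inference. \emph{Annals of Statistics} 52.
\end{thebibliography}

\appendix
\section{Proof of claims}

\subsection{Terminology and notation}

The positive constants $c$ and $C$ may change from line to line and depend only on fixed quantities such as $K,\pi,H,\bar\gamma,\alpha$. Asymptotic arguments take $N$ sufficiently large and treat different cases along subsequences. We use the Berry--Esseen theorem in the following form. If a sum of independent variables, each within $C$ of its mean, has variance $\sigma^2$, then its distribution function is uniformly within $C/\sigma$ of the normal one with the same mean and variance.

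Under Assumption~\ref{a:sbm}, the types are \emph{balanced} if their shares on each side are within $N^{-1/4}$ of $\pi$. This has probability approaching one. We use the relations
\[
N\rho\gamma=\sqrt{ds},\qquad 1\le s\le\bar\gamma^2d,\qquad V(g)\le CNd .
\]
The function $h_t(x,y)$ is the sum of $(1-t)x+ty-x^{1-t}y^t$ and the same expression in $1-x$ and $1-y$. By Taylor's theorem, the first expression equals $\frac12t(1-t)\ln^2(x/y)$ times a number between $x$ and $y$. Hence $h_t(x,y)\asymp t(1-t)(x-y)^2/\rho$ for entries $x,y$ of $B$. It follows that $I_{ab}\asymp s$ and that the maximizer defining $I_{ab}$ lies in $[c,1-c]$.

\subsection{Lemmas}

\subsubsection{Concentration results}

\begin{lemma}\label{l:bern}
Suppose Assumption~\ref{a:model} holds. Fix $D_1,D_2\subseteq\mathcal D$ and $x>0$, and let $D=D_1\triangle D_2$. Then
\[
\Prob\big(|\epsilon(D_1)-\epsilon(D_2)|>\Gamma(D,x)\big)\le3e^{-x},\qquad \Prob\big(Y(D)>2\mu(D)+x\big)\le e^{-x}.
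\]
\end{lemma}

\begin{proof}
We have $\E Y_e^2\le\mu_e$. Bernstein's inequality \citep[Theorem 2.10]{BLM} gives $|\epsilon(D_1)-\epsilon(D_2)|\le\sqrt{2x\mu(D)}+x/3$ outside an event of probability $2e^{-x}$. The Chernoff lower-tail bound gives $Y(D)\ge\mu(D)-\sqrt{2x\mu(D)}$ outside an event of probability $e^{-x}$. The latter inequality implies $\sqrt{\mu(D)}\le\sqrt{Y(D)}+\sqrt{2x}$, and the first claim follows. The second follows from $\E e^{Y(D)}\le e^{(e-1)\mu(D)}$.
\end{proof}

\begin{lemma}\label{l:normal}
Suppose Assumption~\ref{a:model} holds. Fix a nonempty $Q\subseteq\mathcal D$ and $z,x>0$, and let $\hat V=Y(Q)(1-Y(Q)/|Q|)$. Then
\[
\Prob\big(|\epsilon(Q)|\le z\sqrt{\hat V}+z^2+2x\big)\ge2\Phi(z)-1-1/x .
\]
\end{lemma}

\begin{proof}
Let $V=\operatorname{Var}\epsilon(Q)$, which we may assume is positive. By \citet[Theorem 1.1]{Goldstein}, the Wasserstein distance between $\epsilon(Q)/\sqrt V$ and a standard normal $Z$ is at most $V^{-3/2}\sum_{e\in Q}\E|\epsilon_e|^3\le V^{-1/2}$. So there is a coupling with $\E|\epsilon(Q)-\sqrt VZ|\le1$. By Markov's inequality, $|\epsilon(Q)|\le z\sqrt V+x$ with the stated probability.

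The map $y\mapsto y(1-y/|Q|)$ is concave and $1$-Lipschitz on $[0,|Q|]$. Hence $V\le\mu(Q)(1-\mu(Q)/|Q|)\le\hat V+|\epsilon(Q)|$. On the event above, $V\le\hat V+z\sqrt V+x$, so $\sqrt V\le\sqrt{\hat V}+z/2+\sqrt{x+z^2/4}$. The claim follows because $z\sqrt{x+z^2/4}\le z^2/2+x$.
\end{proof}

\begin{lemma}[{\citealp[Theorem 1.1]{LLV}}]\label{l:llv}
Let $X$ be the adjacency matrix of an undirected graph on $n$ vertices with independent edges, and let $\Delta=n\max_{ij}\E X_{ij}$. The following holds with probability at least $1-n^{-3}$. If $X'$ is obtained by deleting the edges incident to any set of at most $10n/\Delta$ vertices, and $\Delta'$ is its maximum degree, then $\|X'-\E X\|_{\rm op}\le C(\sqrt\Delta+\sqrt{\Delta'})$.
\end{lemma}

\subsubsection{Results for blockmodels}

Fix an agent and the types $v_j$ of its potential partners. Let $P_a$ be the law of its connections when its type is $a$. For $a\ne b$, define $\ell=\ln(P_b/P_a)$ and the probability measures
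\[
P_{(t)}=e^{\psi(t)}P_a^{1-t}P_b^t,\qquad t\in[0,1],
\]
where $\psi(t)$ normalizes. Each $P_{(t)}$ is a product of Bernoulli laws. Its $j$th mean $\nu_j(t)$ lies between $B_{av_j}$ and $B_{bv_j}$, and $\operatorname{logit}\nu_j(t)$ is affine in $t$ with a slope $w_j$ satisfying $|w_j|\le2\gamma$.

\begin{lemma}\label{l:tilt}
Suppose Assumption~\ref{a:sbm} holds, the types are balanced and $s=O(\ln N)$. For a constant $C_0$,
\[
\int_0^1e^{\psi(t)}dt\le\frac{Ce^{I_{ab}}}{\sqrt s},\qquad P_a(|\ell|\le C_0)\ge\frac{ce^{-I_{ab}}}{\sqrt s}.
\]
\end{lemma}

\begin{proof}
We have $\psi(t)=-\sum_j\ln(1-h_t(B_{av_j},B_{bv_j}))$. Therefore $\max\psi=I_{ab}+O(sN^{-1/4}+s^2/N)=I_{ab}+o(1)$. Also, $-\psi'(t)$ and $-\psi''(t)$ are the mean and variance of $\ell$ under $P_{(t)}$, and the variance is $\sum_jw_j^2\nu_j(1-\nu_j)\asymp s$. Since $\psi(0)=\psi(1)=0$, the maximizer $t_0$ is interior and $\psi(t)\le\psi(t_0)-cs(t-t_0)^2$. This gives the first claim.

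Next, $P_a(|\ell|\le C_0)\ge e^{-\psi(t_0)-C_0}P_{(t_0)}(|\ell|\le C_0)$. Under $P_{(t_0)}$, $\ell$ has mean zero and variance $\sigma^2\asymp s$. If $\sigma\le C_0/2$, the last probability is at least $3/4$ by Chebyshev's inequality. Otherwise it is at least $(cC_0-C)/\sigma$ by Berry--Esseen. Take $C_0$ large.
\end{proof}

We now define the classifier of Proposition~\ref{p:sbm}. It sees the connections on a set $\Omega$ of dyads, and its output is arbitrary if a step is undefined.
\begin{enumerate}
\item Let $X$ be the matrix of observed links, with zeros off $\Omega$, and let $\bar x$ be its average degree. Delete the links of the $\lfloor N/\bar x^2\rfloor$ agents of highest degree and take the best rank-$K$ approximation. Cluster its rows, and in the bipartite case its columns, by a constant-factor $K$-means algorithm \citep{Kanungo}. Let $\hat B_{ab}$ be the frequency of links in $Y$ among the observed dyads of the estimated cell $(a,b)$.
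\item For each agent $i$, repeat the first step with $i$ removed. Rename the classes on each side to agree best with those of the first step.
\item Let $\tilde p_{ia}$ be proportional to the likelihood of the observed connections of $i$ under type $a$, using the labels and $\hat B$ fitted without $i$. Return $p_{ia}=(1-1/N)\tilde p_{ia}+1/(NK)$.
\end{enumerate}

\begin{lemma}\label{l:class}
Suppose Assumption~\ref{a:sbm} holds and condition on balanced types. Let $\Omega$ contain each dyad independently with probability $f$. Let $\mathcal S$ be the sum over all agents of minus the log probability given to the true type, minimized over the naming of classes on each side. There is a constant $s_0\ge1$ such that, if $fs\ge s_0$, some event $\mathcal O$ of probability at least $1-C/N$ satisfies
\[
\E[\mathcal S\one_{\mathcal O}]\le C\big(1+Ne^{-fI}/\sqrt{fs}\big).
\]
\end{lemma}

\begin{proof}
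Let $\eta=\max\{1/(fs),N^{-1/4}\}$. Taking $s_0$ large makes $\eta$ small and $fd$ large. Call a fit \emph{good} if, after renaming classes, it mislabels at most $C\eta N$ agents and $\max_{ab}|\hat B_{ab}-B_{ab}|\le C\eta\rho\gamma$. Steps 1 and 2 show that each fit is good with probability $1-O(N^{-3})$. Let $\mathcal O$ be the event that all fits are good. On $\mathcal O$ the algorithm names their classes consistently. Step 3 bounds the loss.

\medskip\noindent\textbf{Step 1: labels.} View $X$ as an undirected graph on at most $2N$ agents. With the required probability, $\bar x\asymp fd$. Split each degree into links to earlier and to later agents. Each part is independent across agents and exceeds $2(1+\bar\gamma)fd$ with probability at most $e^{-cfd}$. If $fd\le N^{1/4}$, a binomial tail bound shows that at most $\lfloor N/\bar x^2\rfloor$ agents have such a part, except with probability $e^{-c\sqrt N}$. If $fd>N^{1/4}$, a union bound shows that none does, except with probability $O(N^{-3})$. The trimmed graph thus has maximum degree at most $Cfd$.

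Let $T=(fB_{u_iv_j})_{ij}$, which has rank at most $K$ and agrees with $\E X$ except possibly on the diagonal. By Lemma~\ref{l:llv}, the trimmed matrix is within $C\sqrt{fd}$ of $T$ in operator norm. Its rank-$K$ approximation is then within $C\sqrt{fd}$ of $T$ in Frobenius norm, and so is the matrix of fitted cluster centers.

We conclude as in \citet{LR}. Rows of $T$ with different types are at distance at least $\delta=c\sqrt Nf\rho\gamma$. At most $Cfd/\delta^2=CN/(fs)$ agents have a fitted center at distance $\delta/2$ or more from their row of $T$. The other agents include all $K$ types, and those of different types lie in different clusters. Since there are only $K$ clusters, these agents are labeled correctly. The same argument applies to columns.

\medskip\noindent\textbf{Step 2: link probabilities.} Let $R$ and $\hat R$ be the true and estimated cells $(a,b)$, and let $k=C\eta N$. The variables $\zeta_e=\one\{e\in\Omega\}(Y_e-B_{ab})$ are independent, bounded by one, and have variance at most $Cf\rho$. Their means vanish on $R$ and are at most $f\rho\gamma$ in absolute value elsewhere.

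There are at most $e^{x}$ labelings with at most $k$ errors, where $x=Ck\ln(1/\eta)\le Ckfs$. Each changes at most $CkN$ dyads of $R$. Apply Bernstein's inequality to the sum over $R$ and, with a union bound, to the changes. With the required probability,
\[
\Big|\sum_{e\in\hat R}\zeta_e\Big|\le C\Big(\sqrt{Nfd\ln N}+kNf\rho\gamma+\sqrt{xkfd}+x\Big)\le Ckf\sqrt{ds}.
\]
The same argument applied to $\one\{e\in\Omega\}$ gives $|\hat R\cap\Omega|\ge cfN^2-C(kNf+x)\ge cfN^2$. Dividing gives $|\hat B_{ab}-B_{ab}|\le C\eta\rho\gamma$.

\medskip\noindent\textbf{Step 3: loss.} Fix an agent $i$ of type $a$ and condition on a good fit without $i$. This fit is independent of the dyads containing $i$. We have $-\ln\tilde p_{ia}\le\sum_{b\ne a}\ln(1+e^{\hat\ell_b})$, where $\hat\ell_b$ is the fitted log likelihood ratio of $b$ to $a$.

Fix $b$ and let $t$ be the maximizer defining $I_{ab}$. Write $x_j=B_{av_j}$ and $y_j=B_{bv_j}$, with fitted values $\hat x_j$ and $\hat y_j$. Then $\E e^{t\hat\ell_b}=\prod_j(1-f+f\phi_j(\hat x_j,\hat y_j))$, where
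\[
\phi_j(x,y)=x_j\Big(\frac yx\Big)^t+(1-x_j)\Big(\frac{1-y}{1-x}\Big)^t,\qquad \phi_j(x_j,y_j)=1-h_t(x_j,y_j).
\]
All true and fitted probabilities lie in $[\rho/2,3/4]$ and within $C\rho\gamma$ of each other. On this range, each partial derivative of $\phi_j$ is $t$ times a difference of two terms of the form $1+O(\gamma)$, and so is $O(\gamma)$. For a good fit, $\sum_j(|\hat x_j-x_j|+|\hat y_j-y_j|)\le C\eta N\rho\gamma$. Using balance,
\[
\E e^{t\hat\ell_b}\le\exp(-fI+Cfs\eta).
\]

Let $\tilde\E$ denote expectation after tilting by $e^{t\hat\ell_b}$. The summands of $\hat\ell_b$ remain independent and bounded, and their outcome probabilities change by bounded factors. For at least $cN$ partners, an observed link and an observed non-link give summands that differ by at least $c\gamma$. Both outcomes have tilted probability at least $cf\rho$. The tilted variance of $\hat\ell_b$ is therefore at least $cfs$. By Berry--Esseen, every unit interval has tilted probability at most $C/\sqrt{fs}$. Since $e^{-ty}\ln(1+e^y)\le Ce^{-c|y|}$, summing over unit intervals gives
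\[
\E\ln(1+e^{\hat\ell_b})=\E e^{t\hat\ell_b}\;\tilde\E\big[e^{-t\hat\ell_b}\ln(1+e^{\hat\ell_b})\big]\le\frac{C\exp(-fI+Cfs\eta)}{\sqrt{fs}}.
\]
If $fs\le N^{1/4}$, then $fs\eta=1$. Otherwise the right side is at most $Ce^{-cN^{1/4}}$. Sum over $b$ and over agents. Replacing $\tilde p$ by $p$ adds at most a constant.
\end{proof}

\subsubsection{Two representations of one network}

\begin{lemma}\label{l:two}
Let the rows $Y_1,\dots,Y_N\in\{0,1\}^N$ be independent with a common law $\bar P$ of full support. For $t\in[0,1]$, let $P_{(t)}$ be a product of Bernoulli laws with continuously differentiable means $\nu_j(t)\in(0,1)$. Suppose that $\sum_j\nu_j(t)\le\bar d$ and that $w_j(t)=\frac{d}{dt}\operatorname{logit}\nu_j(t)$ satisfies $|w_j(t)|\le\bar w$. Let $\omega\ge0$ satisfy $\int\omega(t)P_{(t)}(y)\,dt\le\bar P(y)$ for all $y$, and define
\[
\Psi(y)=\frac1{\bar P(y)}\int_0^1\omega(t)\,\partial_tP_{(t)}(y)\,dt .
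\]
Then there are random matrices $\mu^+$ and $\mu^-$ such that, conditional on either one, $Y$ follows the Bernoulli model with that mean. Moreover, for any group $S$ determined by $Y$ and independent randomization,
\[
\E\Big[\Big(\mu^-(S\times[N])-\mu^+(S\times[N])-\frac1{\bar w}\sum_{i\in S}\Psi(Y_i)\Big)^2\Big]\le N\bar d\int_0^1\omega(t)\,dt .
\]
\end{lemma}

\begin{proof}
Given $Y$, independently for each row, declare row $i$ \emph{active with index $t_i\in dt$} with probability $\omega(t)P_{(t)}(Y_i)\,dt/\bar P(Y_i)$, and inactive otherwise. By Bayes' rule, a row is active with probability $\int\omega$, and an active row with index $t$ has law $P_{(t)}$.

For each active row, draw signs $\xi_{ij}\in\{-1,1\}$ with means $w_j(t_i)/\bar w$. Given the indices, the signs are independent of each other and of $Y$. Set $\mu^\pm_{ij}=\nu_j(t_i)$ if row $i$ is active and $\xi_{ij}=\pm1$. Set $\mu^\pm_{ij}=Y_{ij}$ in all other cases.

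Condition on the active set, the indices, the signs and the entries of $Y$ copied into $\mu^+$. The remaining entries are independent Bernoulli with means $\mu^+_{ij}$, so $Y$ follows the Bernoulli model with mean $\mu^+$. The same holds for $\mu^-$.

Let $X_i=\sum_j(\mu^-_{ij}-\mu^+_{ij})$. It equals $\sum_j\xi_{ij}(Y_{ij}-\nu_j(t_i))$ for an active row and zero otherwise. Hence $\E X_i^2\le\bar d\int\omega$. The score identity
\[
\partial_tP_{(t)}(y)=P_{(t)}(y)\sum_jw_j(t)(y_j-\nu_j(t))
\]
gives $\E[X_i\mid Y]=\Psi(Y_i)/\bar w$. Given $Y$ and the randomization, $S$ is fixed and the $X_i$ are independent. The expectation in the lemma is therefore at most $\sum_i\E X_i^2$.
\end{proof}

\subsection{Propositions}

\begin{proof}[Proof of Proposition~\ref{p:valid}]
Condition on $\mathcal H$ and the marks. For any $g$, $m$ and $L$, and any choice of an index $m'$ for each fold,
\begin{multline}\label{eq:dec}
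\epsilon(R(g))=\epsilon(Q_m)+\sum_{E\in\mathcal E_L}\big[\epsilon(E\cap A^E_{m'})-\epsilon(E\cap Q_m)\big]\\
+\sum_{E\in\mathcal E_L}\big[\epsilon(E\cap R(g))-\epsilon(E\cap A^E_{m'})\big].
\end{multline}

\noindent\textbf{Step 1.} Given the pilot data, the $M$ sets $Q_m$ are fixed and disjoint, so their errors are independent. Apply Lemma~\ref{l:normal} with $x=2M/\beta$. All the bounds $|\epsilon(Q_m)|\le z\sqrt{\hat V_m}+z^2+4M/\beta$ hold together with probability at least $(2\Phi(z)-1)^M-M/x=1-\alpha+\beta/2$.

\medskip\noindent\textbf{Step 2.} Fix a fold $E$ and condition on the connections outside it. This fixes $A^E_{m'}$ and $\Lambda^E_{m'}$. It also fixes $E\cap Q_m$: that set is empty if $E\subseteq\mathcal P$, and otherwise the pilot data lie outside $E$. Apply Lemma~\ref{l:bern} to the first bracket in \eqref{eq:dec} with $x=\lambda$, and to the second with $x=\lambda+\Lambda^E_{m'}(g)$. The probability that any of these bounds fails, over all $m$, $m'$ and $g$, is at most
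\[
3e^{-\lambda}\Big(K^4+\sum_{m'}\sum_ge^{-\Lambda^E_{m'}(g)}\Big)\le6K^4e^{-\lambda}.
\]
There are at most $\bar L^2$ folds in total, so the overall failure probability is at most $\beta/4$.

\medskip\noindent\textbf{Step 3.} Lemma~\ref{l:bern} and $|\mathcal G|\le2^{N_1+N_2}$ give $|\epsilon(R(g))|\le W_0(g)$ for all $g$, except with probability $3e^{-\lambda}\le\beta/4$. On the intersection of the three events, which has probability at least $1-\alpha$, we have $|\epsilon(R(g))|\le W(g)$ for every $g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:width}]
With probability approaching one, each agent on each side belongs to at most $2N/L$ dyads of each fold in $\mathcal E_L$, for every $L$. The dyads of a fold that touch $k$ given agents then have total mean at most $2k\bar d/L$.

Apply the second part of Lemma~\ref{l:bern} with the conditioning and union bound of Step 2 above. With probability at least $1-1/N$, every term $\Gamma(D,x)$ in \eqref{eq:W} has $Y(D)\le2\mu(D)+x+\ln N$, and hence
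\begin{equation}\label{eq:gam}
\Gamma(D,x)\le2\sqrt{x\mu(D)}+5(x+\ln N).
\end{equation}

In each fold, choose $m'$ to minimize the log loss of $g$, and call the minimum $\Lambda^E$. An agent's assigned class has probability at least $1/K$, and any other class has probability at most $1/2$. Each disagreement between $g$ and the pair defining $A^E_{m'}$ thus contributes at least $1/K$ to $\Lambda^E$. So there are at most $K\Lambda^E$ disagreements.

It follows that the second set in \eqref{eq:W} has mean at most $2K\Lambda^E\bar d/L$. For a fold outside $\mathcal P$, the first set has mean at most $2(k_m(g)+K\Lambda^E)\bar d/L$. For each of the at most $\tau L+1$ folds inside $\mathcal P$, it has mean at most $2N\bar d/L$. Insert these bounds in \eqref{eq:gam}, sum over the folds, and use $\lambda+z^2+4M/\beta\le C\ln N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sbm}]
Condition on balanced types. Let $g^*$ be the true pair nearest to $g$. Then $V(g)=(1+o(1))V(g^*)\asymp Nd$ uniformly. If $s<2s_0$, then $e^{-I}\ge c$, and $W_0(g)=O_p(N\sqrt d)$ uniformly gives the claim. Assume $s\ge2s_0$. We apply \eqref{eq:width} with $\bar d=Cd$ and $L=\min\{\lceil s\rceil,\bar L\}$.

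\medskip\noindent\textbf{Step 1: the last term.} The complement of each fold has sampling rate $f\ge1-1/L\ge1/2$. If $L=\lceil s\rceil$ or $I\le2\ln N$, then $I/L\le C$ and $e^{-fI}\le Ce^{-I}$. Otherwise $Ne^{-fI}\le1$.

The smallest log loss of a true pair is at most $2\mathcal S$, because $1-p_{ib}\ge p_{ia}$ for $b\neq a$. Apply Lemma~\ref{l:class} to each fold and Markov's inequality to the average. This gives $\bar\Lambda_L(g^*)=O_p(1+Ne^{-I}/\sqrt s)$. All class probabilities are at least $1/(NK)$, so $\bar\Lambda_L(g)\le\bar\Lambda_L(g^*)+k(g)\ln(NK)$. Since $L\le2s\le Cd$ and $L\le\lceil\ln N\rceil$, the last term of \eqref{eq:width}, divided by $\sqrt{Nd}$, is at most
\[
o_p(1)+O_p(\sqrt Ne^{-I})+Ck(g)(\ln N)^{3/2}/\sqrt N .
\]

\noindent\textbf{Step 2: the other terms when $I<\frac14\ln N$.} We have $\lambda=O(\ln\ln N)$, $k_m(g)\le2N$ and $\hat V_m\le Y(\mathcal D)$. The first two terms of \eqref{eq:width}, divided by $\sqrt{Nd}$, are therefore $O_p(\ln N)$. This is dominated by $\sqrt Ne^{-I}\ge N^{1/4}$.

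\medskip\noindent\textbf{Step 3: the other terms when $I\ge\frac14\ln N$.} Now $L\asymp\ln N$ and $\tau s\ge c(\ln N)^{1/3}$. Lemma~\ref{l:class} with $f=\tau$ yields an $m$ with
\[
k_m(g^*)/N=O_p\big(e^{-c(\ln N)^{1/3}}\big).
\]
Since $k_m(g)\le k_m(g^*)+k(g)$ and $\tau\sqrt L=O((\ln N)^{-1/6})$, the second term of \eqref{eq:width}, divided by $\sqrt{Nd}$, is at most $o_p(1)+C\sqrt{\lambda Lk(g)/N}$. This is within the bound of Step 1.

Finally, $|Q_m\triangle R(g^*)|\le|\mathcal P|+Nk_m(g^*)=o_p(N^2)$. Conditioning on the pilot data gives $\epsilon(Q_m)=O_p(\sqrt{Nd})$. Since $\mu$ is constant on $R(g^*)$ and of order $\rho$ everywhere, $\hat V_m/V(g^*)\to_p1$. As $z\to z_M(\alpha)$, the first term is $(z_M(\alpha)+o_p(1))\sqrt{V(g)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:general}]
\textbf{Step 1.} Draw independent fair signs $\xi_e$, independent of everything else. Let $\mu^\pm_e=\mu_e$ if $\xi_e=\pm1$ and $\mu^\pm_e=Y_e$ otherwise. As in Lemma~\ref{l:two}, conditional on either $\mu^+$ or $\mu^-$, $Y$ follows the Bernoulli model with that mean. With probability at least $1-2\alpha$ the intervals cover both sets of densities. Since $\mu^-_e-\mu^+_e=\xi_e\epsilon_e$, on this event
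\begin{equation}\label{eq:rad}
\len(g)\ge\sum_{e\in R(g)}\xi_e\epsilon_e\qquad\text{for all }g\in\mathcal G.
\end{equation}

\noindent\textbf{Step 2.} We construct a copy of $G_1$ that is correlated with the signs. Condition on $(\mu,Y,U,G_2)$ and let $X_i$ be the sum of $\xi_e\epsilon_e$ over $R(\{i\},G_2)$. The $X_i$ are independent and symmetric. Build $G_1'$ one agent at a time. Let $q_i'$ be $q_i$ evaluated at the history $G_1'\cap[i-1]$, and include $i$ with probability
\[
q_i'+\operatorname{sign}(X_i)\min(q_i',1-q_i').
\]
The average of this probability over $X_i$ is $q_i'$. Hence $(Y,U,G_1',G_2)$ has the same law as $(Y,U,G_1,G_2)$.

Given the earlier steps, $\one\{i\in G_1'\}X_i$ has mean $\min(q_i',1-q_i')\E|X_i|$ and variance at most $\E X_i^2$. Khintchine's inequality \citep{Szarek} gives $\E|X_i|\ge(\E X_i^2/2)^{1/2}$. This is at least $(Y(R(\{i\},G_2))/8)^{1/2}$, because $\epsilon_e^2\ge Y_e/4$.

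The centered terms are martingale differences with total unconditional variance at most $\sum_e\E\epsilon_e^2\le\E Y(\mathcal D)$. Chebyshev's inequality and \eqref{eq:rad} prove the claimed bound at $(G_1',G_2)$. That bound is an event determined by $(Y,U,G_1',G_2)$, so it has the same probability at $G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
Since $V(g)\le CNd$, it suffices to bound $\max_g\len(g)$ from below. Step 1 gives the bound $c\sqrt{Nd}$. In Steps 2--4 we may therefore assume $\sqrt Ne^{-I}\ge1$, so that $s=O(\ln N)$, and prove the bound $cN\sqrt d\,e^{-I}$.

\medskip\noindent\textbf{Step 1: the fixed-group term.} Fix the types and replace $\rho$ by $\rho(1-\delta/\sqrt{Nd})$. The Kullback--Leibler divergence between the two models is at most $C\delta^2$. For small $\delta$, their total variation distance is thus at most $\varepsilon$. With probability at least $1-2\alpha-\varepsilon$, the intervals cover the densities of both models. The two values of $\mu(\mathcal D)$ differ by at least $c\delta\sqrt{Nd}$, and the cells partition $\mathcal D$. So some cell has $\len(g)\ge c\delta\sqrt{Nd}$, in both (i) and (ii).

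\medskip\noindent\textbf{Step 2: a second assignment of types for (i).} Let $\delta_0$ be a small constant, chosen in Step 3. Let $\mathcal A$ contain the row agents $i\le\delta_0N$ with $u_i\in\{a,b\}$. Let $\Pi$ be the conditional law of $u$ given $Y$, $\mathcal A$ and the types of all agents outside $\mathcal A$. Draw $u'$ from $\Pi$, conditionally independently of $u$. In the undirected case $u'$ also replaces $v$. The network has the same joint law with the new types as with the true ones. With probability at least $1-2\alpha$, the intervals therefore cover all densities under both assignments.

We show that $u$ and $u'$ differ on many agents. Call $i\in\mathcal A$ \emph{borderline} for $u$ if $u_i=a$ and its log likelihood ratio, computed from the other agents' types, satisfies $|\ell|\le C_0$. Given the types, each dyad enters at most two of these indicators. By the Hoeffding decomposition, the variance of their sum is at most twice the sum of their variances. Lemma~\ref{l:tilt} and Chebyshev's inequality then show that, with probability approaching one, the number of borderline agents is at least
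\[
k_*=c\delta_0Ne^{-I}/\sqrt s\longrightarrow\infty .
\]
Call $u$ \emph{rich} in this case.

Fix $\Pi$ and $u'$, and let $r(u)$ count the disagreements between $u$ and $u'$. Suppose $u$ is rich and $r(u)=r\le k_*/2$. Then $u$ agrees with $u'$ on at least $k_*/2$ borderline agents. Switching one of them to type $b$ gives an assignment with $r+1$ disagreements and probability at least $(\pi_b/\pi_a)e^{-C_0}\Pi(u)$. Each assignment arises in this way at most $r+1$ times. Hence
\[
\Pi\big(u\text{ rich},\ r(u)=r\big)\le\frac{C(r+1)}{k_*}\,\Pi\big(r(u)=r+1\big).
\]
Summing over $r\le\delta k_*$, for $\delta\le1/2$, gives $\Prob(r(u)\le\delta k_*)\le C\delta+o(1)$. Choose $\delta$ with $C\delta\le\varepsilon$.

\medskip\noindent\textbf{Step 3: conclusion of (i).} Let $r_{ab}$ count the agents with $(u_i,u_i')=(a,b)$, and define $r_{ba}$ likewise. With $e_a$ a coordinate vector, put $x=r_{ab}e_a-r_{ba}e_b$ and $y=e_b-e_a$. Let $\Sigma$ be the diagonal matrix of column block sizes, and let $n=\Sigma By$. Then $r(u)/\sqrt2\le\|x\|\le\delta_0N$ and, by balance, $\|n\|\ge cN\rho\gamma$.

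Consider the $K\times K$ matrix of sums of $\mu_{ij}$ over ordered pairs in the true blocks. Replacing $u$ by $u'$ in $\mu$ changes this matrix by $xn^\top$ in the bipartite case. In the undirected case the change is
\[
xn^\top+nx^\top+(y^\top By)\,xx^\top,
\]
up to an error of at most $r(u)\rho\gamma$ from the missing loops. We have $\|xn^\top+nx^\top\|_F\ge\|x\|\|n\|$ and $|y^\top By|\le2\rho\gamma$. For small $\delta_0$, the change therefore has Frobenius norm at least $c\,r(u)N\rho\gamma$. Since both assignments are covered, some true pair has
\[
\len(g)\ge c\,\delta k_*\sqrt{ds}\ge cN\sqrt d\,e^{-I}.
\]

\noindent\textbf{Step 4: proof of (ii).} Condition on balanced column types. The rows are then independent with law $\bar P=\sum_{a'}\pi_{a'}P_{a'}$. Since $P_a^{1-t}P_b^t\le C\bar P$, Lemma~\ref{l:tilt} gives $\int P_{(t)}\,dt\le Ce^I\bar P/\sqrt s$. Lemma~\ref{l:two} thus applies with the constant function $\omega=c\sqrt s\,e^{-I}$, $\bar w=2\gamma$ and $\bar d=Cd$. For this choice,
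\[
\Psi(Y_i)=\omega\,\frac{P_b(Y_i)-P_a(Y_i)}{\bar P(Y_i)}=\omega\,\E\Big[\frac{\one\{u_i=b\}}{\pi_b}-\frac{\one\{u_i=a\}}{\pi_a}\,\Big|\,Y_i\Big].
\]
The row types are independent given $(Y,U)$. Each of the $K$ selected row groups $S$ therefore has $\sum_{i\in S}\Psi(Y_i)=\omega(N\chi(S)+O_p(\sqrt N))$. By Lemma~\ref{l:two},
\[
\mu^-(S\times[N])-\mu^+(S\times[N])=\frac{\omega N}{2\gamma}\Big(\chi(S)+O_p\big(N^{-1/2}+\sqrt{s/(N\omega)}\big)\Big).
\]
The remainder is $o_p(1)$, because $N\omega\ge c\sqrt N$ and $s=O(\ln N)$. Also $\omega N/\gamma=cN\sqrt d\,e^{-I}$.

With probability at least $1-2\alpha$, the procedure covers the selected densities under both $\mu^+$ and $\mu^-$. The set $S\times[N]$ is the union of $K$ selected cells. Taking $S$ with $|\chi(S)|\ge\chi_0$, one of those cells has $\len(g)\ge c\chi_0N\sqrt d\,e^{-I}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:hub}]
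\textbf{Step 1: the upper bound.} Use $K=2$ and give every column probability one for class 1. For a row with observed degree $x_i$, where the average is $\bar x$, set
\[
\operatorname{logit}p_{i1}=(x_i-\bar x)/\sqrt{1+\bar x}.
\]
Fix one of the two folds. Let $D_i$ be the degree in the full network, and let $\bar D$ and $\bar u$ denote averages. Put $d_0=\rho\sum_jr_j\asymp d$, $y_i=\sqrt{d_0}(u_i-\bar u)$ and
\[
T_i=\Big|\frac{2(x_i-\bar x)}{\sqrt{d_0}}-y_i\Big|+\Big|\frac{D_i-\bar D}{\sqrt{d_0}}-y_i\Big| .
\]
Given $u$, both differences are centered sums of independent terms, and $\E[T_i^4\mid u]\le C$.

Work on the event $1+\bar x\asymp d_0$, whose probability approaches one. If $T_i<|y_i|/2$, then $x_i-\bar x$ and $D_i-\bar D$ both have the sign of $y_i$, and agent $i$ contributes at most $e^{-c|y_i|}$ to the log loss of $(S_{\rm hub},[N])$. Otherwise it contributes at most $C(1+T_i)$. Its expected contribution given $u$ is thus at most $C/(1+y_i^2)$. The same bound holds for $\Prob(T_i\ge|y_i|/2\mid u)$.

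The density of $u_i-\bar u$ is at most $2$, so $\E(1+y_i^2)^{-1}\le C/\sqrt d$. Hence $\bar\Lambda_2(S_{\rm hub},[N])=O_p(N/\sqrt d)$. Also, $S_{\rm hub}$ differs from $\{i:u_i>\bar u\}$ on $O_p(N/\sqrt d)$ agents. It follows that $V(S_{\rm hub},[N])\asymp Nd$ with probability approaching one, and that $N^{-1}\sum_{i\in S_{\rm hub}}(2u_i-1)\to_p1/4$. Since $\lambda$ is constant, Proposition~\ref{p:width} gives $W=O_p(N)$. Thus $\kappa=O_p(\sqrt{N/d})=O_p(\rho^{-1/2})$.

\medskip\noindent\textbf{Step 2: the lower bound.} Let $P_{(t)}$ be the law of a row with $u_i=t$, so that $\bar P=\int P_{(t)}\,dt$. Lemma~\ref{l:two} applies with $\omega(t)=t(1-t)$, $\bar w=2$ and $\bar d=2d$. Integration by parts gives $\Psi(Y_i)=\E[2u_i-1\mid Y_i]$. Since the $u_i$ are independent given $(Y,U)$,
\[
\mu^-(S\times[N])-\mu^+(S\times[N])=\frac12\sum_{i\in S}(2u_i-1)+O_p(\sqrt{Nd}).
\]
The remainder is $o_p(N)$ because $\rho\to0$. The interval covers the density under both $\mu^+$ and $\mu^-$ with probability at least $1-2\alpha$. So $\len(S,[N])\ge\chi_0N/4$ with probability at least $1-2\alpha-o(1)$. The claim follows from $V(S,[N])\le2Nd$.
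\end{proof}

\end{document}
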